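# An Exact Dual Approach to Recursive Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recursive dual methods summarize the past by a Lagrange multiplier. They fail when the multiplier does not exist and when it does not identify an optimal action. We remove both failures in infinite horizon problems with compact action sets, continuous primitives, $d$ bounded discounted payoffs, and finitely many constraints per period that are linear in continuation payoffs given the action. We let multipliers have infinite and infinitesimal parts, and we add a fixed infinitesimal function of the next shock to their law of motion. The dual state becomes a $d\times d$ orthogonal matrix.

If the shock is atomless, a dual policy exists at every feasible state and every selection from it generates a feasible and optimal plan. This requires no concavity, additive separability, constraint qualification or genericity. If the shock has atoms, the same holds for the problem with a public lottery, and we bound the error made without one. A variant solves additive concave problems exactly under any shock distribution. No smaller family of linear rankings of payoffs than ours works in all problems.

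## 1 Introduction

Optimal contracts and Ramsey policies are constrained by what agents expect to receive in the future. Such problems can be made recursive by recording promises. One must then find the set of promises that can be kept and, in every period, choose continuation values for all shocks jointly. The alternative is to record the prices of promises. Prices lie in a known set, follow a linear law of motion and allow each shock realization to be treated separately.

Messner, Pavoni, and Sleet (2011), henceforth MPS, put this alternative on a systematic footing and identify its limits. Their dual problem is recursive under additive separability. It gives the right value when a saddle point exists, and the right policy when the problem is also strictly concave. These hypotheses often fail in moral hazard and Ramsey problems, and the last fails in every linear problem. Later work has clarified which *value* a dual Bellman equation computes. To recover *policies* in general, however, it has returned to promises.

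This paper gives a recursion in prices that delivers optimal policies without these hypotheses. We make two changes to the dual Bellman equation. First, multipliers are ordered lexicographically, which guarantees that they exist. Second, the next dual state receives an infinitesimal term that is a polynomial in the next shock. The polynomial depends only on the number $d$ of payoffs and the number $k$ of constraints.

The second change needs care, because multipliers respond to a tie-breaking rule and tend to restore the ties that it breaks. Our key observation is that $k$ multipliers can undo this particular rule at no more than $k$ shock values.

We maintain compactness, continuity and discounting, and we take constraints to be linear in continuation payoffs given the action. There are three groups of results.

1. *Existence and sufficiency.* The modified dual problem has a solution at every feasible state. If the shock is atomless, every path of solutions is feasible and optimal for the original problem. This is our main result, Proposition 5. Actions may be discrete and may affect probabilities. If the shock has atoms, the method is exact for the problem with a public lottery. Without a lottery, its error is bounded in terms of the size of the atoms.

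2. *The dual state space.* The state is an element of the orthogonal group $O(d)$, whatever the primitives. With one principal and one agent, it is a direction in the plane together with a single bit. Every element of $O(d)$ is needed: each is the only linear ranking of payoffs that identifies the optimum of some concave problem.

3. *Two variants.* For additive concave problems, a simpler version is exact under any shock distribution, without lotteries and in the inf-sup order of MPS. For problems with finitely many states, actions and shocks, a version with real multipliers and a public lottery is approximately feasible and optimal, even when its Bellman equation is solved only approximately.

Section 2 develops lexicographic duality, and Section 3 contains the main results. Sections 4 and 5 give the two variants. Section 6 describes applications, and Section 7 compares methods. Longer proofs are in the Appendix.

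**Literature** The recursive multiplier method is due to Marcet and Marimon (2019). Messner and Pavoni (2004) showed that it can generate infeasible plans when the Pareto frontier has flat parts. Cole and Kubler (2012) repair this with lotteries over the extreme points of a flat part, and Marimon and Werner (2021) with a consistent selection of subgradients. Pavoni, Sleet, and Messner (2018) extend MPS to infinite horizons. Bloise and Siconolfi (2022) and Shen, Kübler, and Zhou (2026) show that, in non-convex problems, maximizing before minimizing gives the value attainable with public lotteries. We start from that equation. The set recursion behind it, and the convexifying effect of atomless shocks, go back to Abreu, Pearce, and Stacchetti (1990).

Lexicographic methods also have a long history. Our Proposition 1 is a form of the duality without constraint qualifications developed by Borwein and Wolkowicz (1981) and Martínez-Legaz (1988). Infinitesimal tie-breaking appears in Dantzig, Orden, and Wolfe (1955). Olech (1966) uses lexicographic orders to study integrals of correspondences. Che, Kim, Kojima, and Ryan (2024) characterize static Pareto optima by sequences of welfare weights. To our knowledge, the dual policy of Section 3, the bound on ties and the resulting sufficiency theorem are new.

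## 2 Background Theory

### 2.1 Lexicographic prices

Let $\mathbb F$ be the real vector space of finite sums $\sum_e c_e\varepsilon^e$ with real coefficients and rational exponents. A nonzero sum is *positive* if the coefficient on its smallest exponent is positive. This orders $\mathbb F$ totally. Thus $\varepsilon$ is positive but below every positive real, and $\varepsilon^{-1}$ exceeds every real. We write $\mathbb F_+$ for the nonnegative elements. We never multiply two elements of $\mathbb F$.

A *price* $\rho\in\mathbb F^d$ is a finite list of real rows $\rho^1,\dots,\rho^n\in\mathbb R^d$, arranged by increasing exponent. To maximize $\rho\cdot y$ over a nonempty compact set $Y\subset\mathbb R^d$, one maximizes $\rho^1\cdot y$, then $\rho^2\cdot y$ among the maximizers, and so on. The maximum exists and is the same over $Y$ and over its convex hull $\operatorname{co}Y$. We call $\rho$ *decisive* if $\rho\cdot y\ne0$ for all $y\neq0$. A decisive price has a unique maximizer.

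We use three elementary facts.

**(F1) Normalization.** Append the unit vectors to the rows of $\rho$ and apply the Gram–Schmidt procedure, discarding dependent rows. The result is an orthogonal matrix $\mathcal G(\rho)\in O(d)$. We identify an orthogonal matrix having rows $R^1,\dots,R^d$ with the decisive price $\sum_jR^j\varepsilon^{j-1}$. The procedure preserves the sign of the first nonzero product with $y$, so $\rho\cdot y>0$ implies $\mathcal G(\rho)\cdot y>0$. Hence the maximizer for $\mathcal G(\rho)$ is a maximizer for $\rho$.

**(F2) Evaluation.** Let $h_0$ be the ordinary support function of $Y$, and let $h_j$ be the directional derivative $h_{j-1}'(\rho^j;\cdot)$. Then $h_j$ is the support function of the set that survives $j$ maximizations (Rockafellar, 1970, Theorem 23.4 and Corollary 23.5.3). The coefficients of $\max_Y\rho\cdot y$ are therefore $h_0(\rho^1),\dots,h_{n-1}(\rho^n)$. This is the lexicographic differentiation of Nesterov (2005), and we use it to extend support functions to $\mathbb F^d$.

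Directional derivatives are limits of difference quotients, so a Borel family of support functions has a Borel extension. The maximizer $y$ for $R\in O(d)$ is also Borel, since $Ry$ lists the coefficients of the maximum.

**(F3) Integration.** A function whose values use a fixed finite set of exponents is integrated coefficient by coefficient. If it is nonnegative, so is its integral, and the integral is zero only if the function vanishes almost everywhere. To see this, consider the first coefficient that does not vanish almost everywhere.

### 2.2 Duality

**Proposition 1.** *Let $K\subset\mathbb R^n$ be convex, $G:K\to\mathbb R^k$ concave and $\ell\in\mathbb F^n$. Suppose that $z^*$ maximizes $\ell\cdot z$ subject to $z\in K$ and $G(z)\ge0$. Then there is $\lambda\in\mathbb F^k_+$, using at most $k$ exponents that do not appear in $\ell$, such that*

$$
\ell\cdot z+\lambda\cdot G(z)\le \ell\cdot z^*\qquad\text{for all }z\in K. \tag{1}
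$$

*For any $\lambda\in\mathbb F_+^k$ satisfying (1), every solution of the constrained problem maximizes the left side of (1) over $K$.*

*Proof.* See Appendix. □

Multipliers in $\mathbb F$ therefore need no Slater condition. They need not identify a solution, since the left side of (1) may also have infeasible maximizers.

## 3 The Exact Recursive Dual Approach

### 3.1 The model

The physical state $x$ lies in a Polish space $X$, and the action $a$ in a compact metric space $A$. Shocks $s_2,s_3,\dots$ are independent draws from a distribution $\nu$ on a Borel set $S\subset[0,1]$. Any standard Borel shock space can be labeled in this way, and persistent shocks are included in $x$. Given $x_1$, the state follows $x_{t+1}=\zeta(x_t,a_t,s_{t+1})$.

A *plan* specifies each $a_t$ as a function of $(s_2,\dots,s_t)$, measurable for the completed product measure. Its *payoffs* $y_t\in\mathbb R^d$ are the bounded solution of

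$$
y_t=m(x_t,a_t)+\int C(x_t,a_t,s)\,y_{t+1}(s)\,\nu(ds). \tag{2}
$$

The plan is *feasible* if, at every date and after almost every history, it satisfies the $k$ constraints

$$
g(x_t,a_t)+\int B(x_t,a_t,s)\,y_{t+1}(s)\,\nu(ds)\ge0. \tag{3}
$$

Here $C$ is $d\times d$ and $B$ is $k\times d$. Given weights $\mu_1\in\mathbb R^d$, the sequential primal problem is

$$
V^*(x_1,\mu_1)=\sup\{\mu_1\cdot y_1:\ \text{the plan is feasible}\}, \tag{4}
$$

with $\sup\emptyset=-\infty$. We use the maximum norm $\|\cdot\|$ for payoffs and the $\ell^1$ norm $|\cdot|$ for real weights. The following assumption is maintained throughout.

**Assumption 1.** *The functions $m$ and $g$ are continuous. The functions $\zeta$, $C$ and $B$ are Borel, and continuous in $(x,a)$. The entries of $C$ and $B$ are bounded in absolute value by an integrable function of $s$. For some $\beta\in(0,1)$ and $M>0$,*

$$
\int\sum_j|C_{ij}|\,d\nu\le\beta\quad\text{for all }i,x,a,\qquad \|m\|\le(1-\beta)M .
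$$

Equation (2) is then a contraction, and its solution satisfies $\|y_t\|\le M$. Since $C$ and $B$ may depend on the action, the model is not additively separable. Static restrictions are rows of (3) in which $B$ vanishes. Finite horizons and constraints specific to a date are handled by including the date in $x$.

### 3.2 The value function

Suppressing the arguments of the primitives, define the ordinary dual Bellman operator by

$$
TW(x,\mu)=\sup_{a\in A}\ \inf_{\lambda\in\mathbb R^k_+}\Big\{\mu\cdot m+\lambda\cdot g+\int W\big(\zeta,\ C^\top\mu+B^\top\lambda\big)\,d\nu\Big\}. \tag{5}
$$

The proofs use its primal counterpart. Given a correspondence $Y$ from $X$ to $\mathbb R^d$, let $K_Y(x,a)$ be the set of vectors

$$
(u,w,r)=\Big(\int C\varphi\,d\nu,\ \int B\varphi\,d\nu,\ \Big(\int s^j\varphi(s)\,\nu(ds)\Big)_{j=0}^k\Big) \tag{6}
$$

generated by measurable $\varphi$ with $\varphi(s)\in\operatorname{co}Y(\zeta(x,a,s))$ almost everywhere. The moments $r$ will be used to break ties. Let

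$$
\mathcal BY(x)=\{m(x,a)+u:\ a\in A,\ (u,w,r)\in K_Y(x,a),\ g(x,a)+w\ge0\}.
$$

**Proposition 2.** *The iterates of $T$ starting from $M|\mu|$ decrease to a solution $W$ of $W=TW$. Each $W(x,\cdot)$ is the support function of a possibly empty set $\bar Y(x)\subset[-M,M]^d$, and $\bar Y=\mathcal B\bar Y$. The correspondences $\bar Y$ and $K:=K_{\bar Y}$ are bounded and have closed graphs, and $K$ has convex values. Every feasible plan satisfies $y_1\in\bar Y(x_1)$, so $V^*\le W$.*

*Proof.* See Appendix. □

Let $X^*$ be the set of states at which $W(x,\cdot)$ is finite. For $x\in X^*$, extend $W(x,\cdot)$ to $\mathbb F^d$ by (F2). The policy below uses no other value function.

### 3.3 The dual policy

Define the *tie-breaking term* $\eta(s)\in\mathbb F^d$ by

$$
\eta_i(s)=\sum_{j=0}^k s^j\,\varepsilon^{(j+1)d+i-1},\qquad i=1,\dots,d. \tag{7}
$$

Its exponents are the integers from $d$ to $(k+2)d-1$, each used once. They exceed every exponent of a price in $O(d)$.

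At a state $(x,\rho)\in X^*\times O(d)$, an action $a$ and a multiplier $\lambda\in\mathbb F_+^k$ determine next period's price

$$
\rho'(s)=C(x,a,s)^\top\rho+B(x,a,s)^\top\lambda+\eta(s) \tag{8}
$$

and the Lagrangian

$$
\mathscr L(a,\lambda)=\rho\cdot m(x,a)+\lambda\cdot g(x,a)+\int W\big(\zeta(x,a,s),\rho'(s)\big)\,\nu(ds). \tag{9}
$$

We set $\mathscr L=-\infty$ if $\zeta(x,a,s)\notin X^*$ with positive probability.

**Definition 1** (Dual policy)**.** The set $\hat\Gamma(x,\rho)$ consists of the pairs $(a,\lambda)$ that solve

$$
\max_{a\in A}\ \min_{\lambda\in\mathbb F^k_+}\ \mathscr L(a,\lambda), \tag{10}
$$

where actions at which $\mathscr L(a,\cdot)$ is not bounded below are discarded. A *dual path* starts from $x_1\in X^*$ and $\rho_1=\mathcal G(\mu_1)$. It consists of measurable choices such that, almost everywhere,

$$
(a_t,\lambda_t)\in\hat\Gamma(x_t,\rho_t),\qquad \rho_{t+1}=\mathcal G\big(\rho'_t(s_{t+1})\big).
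$$

The definition imposes neither the constraints (3) nor any promise-keeping condition.

**Proposition 3.** *(Existence) The set $\hat\Gamma(x,\rho)$ is nonempty for every $(x,\rho)\in X^*\times O(d)$. It has a universally measurable selection, and every such selection generates a dual path.*

*Proof.* For $\varphi$ as in (6), we can write $\int\eta\cdot\varphi\,d\nu=\bar\eta\cdot r$, where $\bar\eta$ lists the powers of $\varepsilon$ in (7). By (F1) and (F2), a maximizer of $\rho'(s)\cdot y$ over $\bar Y(\zeta(x,a,s))$ can be chosen measurably in $s$. Together with (F3), this gives

$$
\mathscr L(a,\lambda)=\max_{(u,w,r)\in K(x,a)}\big\{\rho\cdot(m+u)+\bar\eta\cdot r+\lambda\cdot(g+w)\big\}. \tag{11}
$$

Call $(a,u,w,r)$ *admissible* if $(u,w,r)\in K(x,a)$ and $g+w\ge0$.

Suppose first that $a$ belongs to no admissible tuple. If $K(x,a)$ is empty, then $\mathscr L=-\infty$. Otherwise, strict separation gives a real $\lambda^0\ge0$ with $\lambda^0\cdot(g+w)\le-1$ on $K(x,a)$. The multipliers $\varepsilon^{-n}\lambda^0$ then show that $\mathscr L(a,\cdot)$ is not bounded below.

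For any other action, Proposition 1 and (11) show that the minimum over $\lambda$ is attained and equals

$$
Q(x,\rho,a)=\max\{\rho\cdot(m+u)+\bar\eta\cdot r:\ (a,u,w,r)\text{ is admissible}\}. \tag{12}
$$

The admissible tuples form a compact set, which is nonempty because $x\in X^*$. Hence $Q$ has a maximum $Q^*(x,\rho)$ over $a$.

Both $Q$ and $Q^*$ are maxima of linear functions over bounded correspondences with closed graphs, so they are Borel by (F2). The function $\mathscr L$ is Borel by (F2) and Fubini's theorem. The graph of $\hat\Gamma$ is therefore the Borel set on which $\mathscr L=Q=Q^*$. A Borel set with nonempty sections has a universally measurable selection (Kechris, 1995, Theorem 18.1). Finally, the chosen action keeps the state in $X^*$ almost surely, so the selection can be applied indefinitely. □

### 3.4 Sufficiency

The multiplier in (8) may have terms of the same order as $\eta$, and $B$ may depend on the shock in an arbitrary way. The next result limits how much of $\eta$ the multiplier can cancel.

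**Proposition 4.** *(Few ties) For every $x$, $a$, $\rho\in O(d)$ and $\lambda\in\mathbb F^k$, the price $\rho'(s)$ is decisive for all but at most $k$ values of $s$.*

*Proof.* Suppose that there are distinct shocks $s^{(0)},\dots,s^{(k)}$ and nonzero vectors $\Delta_0,\dots,\Delta_k\in\mathbb R^d$ with $\rho'(s^{(n)})\cdot\Delta_n=0$. Let $\Pi:\mathbb F\to\mathbb R^{(k+1)d}$ extract the coefficients on the exponents used in (7). It annihilates every component of $\rho$. Applying it to these equations gives

$$
v_n:=\big((s^{(n)})^j\Delta_n\big)_{j=0}^k=-\sum_{l=1}^k\big(B(x,a,s^{(n)})\Delta_n\big)_l\ \Pi\lambda_l .
$$

The $k+1$ vectors $v_n$ thus lie in the span of the $k$ vectors $\Pi\lambda_l$, so they are linearly dependent.

On the other hand, $\sum_nc_nv_n=0$ means that $\sum_n(s^{(n)})^jc_n\Delta_n=0$ for $j=0,\dots,k$. The Vandermonde matrix is invertible, so $c_n\Delta_n=0$, and hence $c_n=0$, for every $n$. This is a contradiction. □

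To treat all shock distributions at once, let $\pi$ be the supremum over $(x,a,s)$ of $\nu(\{s\})$ times the largest absolute row sum of $C(x,a,s)$ or $B(x,a,s)$. Thus $\pi=0$ when $\nu$ is atomless. Let $\bar B=\sup_{x,a,l}\int\sum_j|B_{lj}|\,d\nu$.

**Proposition 5.** *(Sufficiency) Let Assumption 1 hold.*

*(i) If $\nu$ is atomless, then $V^*=W$, and the actions of every dual path form a feasible and optimal plan for (4).*

*(ii) For arbitrary $\nu$, let $\delta=2Mk\pi/(1-\beta)$. The plan of every dual path violates no constraint by more than $(1+\bar B)\delta$, almost everywhere, and satisfies*

$$
\mu_1\cdot y_1\ \ge\ W(x_1,\mu_1)-|\mu_1|\delta\ \ge\ V^*(x_1,\mu_1)-|\mu_1|\delta .
$$

*Proof.* For $(x,\rho)\in X^*\times O(d)$, let $\hat y(x,\rho)$ be the unique maximizer of $\rho\cdot y$ over $\bar Y(x)$. Fix any $(a,\lambda)\in\hat\Gamma(x,\rho)$. Let $(u^*,w^*,r^*)$ solve (12), and let $\varphi^*$ generate it as in (6).

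*Step 1: $\varphi^*$ delivers $\hat y(x,\rho)$.* The tuple $(a,u^*,w^*,r^*)$ maximizes $\rho\cdot(m+u)+\bar\eta\cdot r$ over all admissible tuples. The first term has exponents below $d$, and the second has exponents of at least $d$. So the tuple also maximizes the first term alone. By Proposition 2, $m+u$ ranges over $\bar Y(x)$. Therefore

$$
\hat y(x,\rho)=m+\int C\varphi^*\,d\nu,\qquad g+\int B\varphi^*\,d\nu\ge0. \tag{13}
$$

*Step 2: next period's price selects $\varphi^*$.* Since $\lambda$ is a minimizer, $\mathscr L(a,\lambda)=Q(x,\rho,a)$. As $\lambda\cdot(g+w^*)\ge0$, it follows that $(u^*,w^*,r^*)$ attains the maximum in (11). Comparing this with (9) gives

$$
\int\Big[W\big(\zeta(x,a,s),\rho'(s)\big)-\rho'(s)\cdot\varphi^*(s)\Big]\nu(ds)=0 .
$$

The integrand is nonnegative, so it vanishes almost everywhere by (F3). Where $\rho'(s)$ is decisive, it has only one maximizer. By Proposition 4 and (F1),

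$$
\varphi^*(s)=\hat y\big(\zeta(x,a,s),\mathcal G(\rho'(s))\big) \tag{14}
$$

for almost every $s$ outside a set of at most $k$ shocks.

*Step 3: payoffs along the path.* Put $\hat y_t=\hat y(x_t,\rho_t)$. The two sides of (14) differ by at most $2M$ at each exceptional shock. Hence (13) gives, almost everywhere,

$$
\Big\|\hat y_t-m-\int C\hat y_{t+1}\,d\nu\Big\|\le2Mk\pi,\qquad
g+\int B\hat y_{t+1}\,d\nu\ge-2Mk\pi\,\mathbf 1. \tag{15}
$$

Let $y_t$ be the actual payoffs of the plan, and let $D\le 2M$ be the essential supremum of $\|y_t-\hat y_t\|$ over dates and histories. Equations (2) and (15) imply $D\le2Mk\pi+\beta D$, so $D\le\delta$.

The second inequality in (15) now bounds each constraint violation by $2Mk\pi+\bar B\delta\le(1+\bar B)\delta$. By (F1), $\mu_1\cdot\hat y_1=W(x_1,\mu_1)$. This proves (ii).

If $\nu$ is atomless, then $\delta=0$. The plan is feasible and attains the upper bound $W(x_1,\mu_1)$. Dual paths exist from every state in $X^*$, and $V^*=W=-\infty$ outside $X^*$. This proves (i). □

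**Remark 1.** (Lotteries) A public lottery, drawn after each shock and before the next action, is an atomless component of the shock that enters no primitive. Adding it leaves $T$ and $W$ unchanged. Part (i) therefore solves the lottery version of every problem satisfying Assumption 1, including problems with finitely many shocks. □

**Remark 2.** (Necessity) The term $\eta$ selects among optimal plans. To obtain all of them when $\nu$ is atomless, delete $\eta$ and do not append unit vectors when normalizing. Suppose that the payoff $y_t$ of an optimal plan maximizes $\rho_t\cdot y$ over $\bar Y(x_t)$, as it does at $t=1$. Then $(a_t,y_{t+1})$ solves the one-period problem. Proposition 1 supplies a minimizing $\lambda_t$, and the first part of Step 2 shows that $y_{t+1}$ maximizes $\rho_{t+1}\cdot y$. By induction, the modified policy generates every optimal plan. No saddle point is assumed, even at the initial date. □

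**Example 1.** [An indivisible reward] Let $s$ be uniform on $[0,1]$. At date 2 the principal chooses $a\in\{0,1\}$, with payoffs $(-a,a)$. At date 1, $m=0$, $C=\beta I$, and the agent must expect the reward with probability at least $b\in(0,1)$. Take $\mu_1=(1,0)$. The ordinary multiplier is $\beta$. It leaves the principal indifferent after every shock, so the ordinary dual policy permits her never to pay.

In our method $\rho_1=(1,\varepsilon)$, and

$$
\rho'(s)=\big(\beta+\varepsilon^2+s\varepsilon^4,\ \ \beta\varepsilon+\lambda+\varepsilon^3+s\varepsilon^5\big).
$$

A minimizing multiplier is $\lambda=\beta-\beta\varepsilon+\varepsilon^2-\varepsilon^3+b(\varepsilon^4-\varepsilon^5)$. It cancels all that it can, and leaves a gain from paying of $(b-s)(\varepsilon^4-\varepsilon^5)$. The principal pays when $s<b$ and not when $s>b$, so the constraint holds exactly. □

**Example 2.** [Atoms] Suppose that $\nu(\{\bar s\})=q>0$. Change the constraint in Example 1 to $\int \mathbf 1_{\{s=\bar s\}}\,a\,d\nu\ge q/2$. Then $V^*=-\beta q$, while $W=-\beta q/2$. Thus, for a given $\nu$, the conclusion of Proposition 5(i) holds in all problems if and only if $\nu$ is atomless. □

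### 3.5 The dual state space

The group $O(d)$ has dimension $d(d-1)/2$, whereas normalized real multipliers have dimension $d-1$. The extra states cannot be avoided by any method that ranks payoffs linearly, however its prices depend on the history.

**Proposition 6.** *(Minimality) Let $d\ge2$, $R\in O(d)$, and let $\nu$ be arbitrary. There is a two-period problem with a concave objective, concave constraints satisfying the Slater condition, and a unique optimal second-period action, which has the following property. If $\rho\in\mathbb F^d$ and every maximizer of $\rho\cdot m$ in the second period is optimal, then $\rho$ ranks payoff vectors exactly as $R$ does.*

*Proof.* The construction resembles the degenerate semidefinite programs of Sturm (2000). At date 2, let $A=[-1,1]^d$, $C=0$ and $m(a)=R^\top h(a)$, where

$$
h_1(a)=-a_1^2,\qquad h_j(a)=a_{j-1}-a_j^2\quad(j\ge2).
$$

At date 1, let $m=0$ and $C=\beta I$. Take $\mu_1$ to be the first row of $R$, and impose $\int(Ry_2)_j\,d\nu\ge0$ for $j\ge2$. The problem is then to maximize $\beta\,\mathrm E h_1$ subject to $\mathrm Eh_j\ge0$ for $j\ge2$. The action $(1/2,\dots,1/2)$ is strictly feasible. Optimality forces $a_1=0$ almost surely, and the constraints then force $a_2=\dots=a_d=0$ in turn.

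Put $\theta=R\rho$ and $\theta_{d+1}=0$. Then

$$
\rho\cdot m(a)=\sum_{j=1}^d\big(\theta_{j+1}a_j-\theta_ja_j^2\big).
$$

If $a=0$ is the only maximizer, then $t\theta_j>|\theta_{j+1}|$ for every real $t\in(0,1]$. Each $\theta_j$ is therefore positive, and their leading exponents increase strictly with $j$. So $\rho\cdot y=\theta\cdot Ry$ has the sign of the first nonzero coordinate of $Ry$. □

## 4 Additive Concave Problems

In the additive concave setting, atoms cause no difficulty and the multiplier can be chosen before the action.

**Assumption 2.** *The set $A$ is a convex subset of a Euclidean space. The functions $\zeta$, $C$ and $B$ do not depend on $a$. The function $m$ is affine in $a$, and $g$ is concave in $a$.*

Concave utilities that enter the objective and constraints monotonically are covered by treating utility levels as actions. With finitely many shocks, capital can be dualized, as in MPS. The stock used after each shock is then both an action and a payoff, and (3) bounds it by the previous period's investment.

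We add one payoff to the problem. Enlarge the action to $(a,\alpha)$, where $-\max_{a'\in A}a'\cdot a'\le\alpha\le-a\cdot a$, and let

$$
y_t^{d+1}=\alpha_t+\beta\int y^{d+1}_{t+1}\,d\nu .
$$

This payoff enters no constraint. The enlarged problem satisfies Assumptions 1 and 2, with a larger $M$ if necessary. In this section, $W$, $\bar Y$, $K$ and the primitives refer to it.

Let $\mathscr L^0$ be the Lagrangian (9) without $\eta$. Start from $\rho_1=(\mu_1,\varepsilon)$. At each date choose

$$
\lambda_t\in\operatorname*{argmin}_{\lambda\in\mathbb F_+^k}\ \max_{(a,\alpha)}\mathscr L^0(a,\alpha,\lambda),\qquad
(a_t,\alpha_t)\in\operatorname*{argmax}_{(a,\alpha)}\ \mathscr L^0(a,\alpha,\lambda_t). \tag{16}
$$

Let $\rho_{t+1}$ be $C^\top\rho_t+B^\top\lambda_t$, reduced to at most $d+1$ orthonormal rows by the Gram–Schmidt procedure. No unit vectors are appended, so the ranking of payoffs is unchanged.

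**Proposition 7.** *Let Assumptions 1 and 2 hold, with $\nu$ arbitrary. If (4) has a feasible plan, then measurable paths satisfying (16) exist, and the actions of every such path form a feasible and optimal plan.*

*Proof.* The set $K$ does not depend on the action. So the one-period problem of maximizing $\rho\cdot(m+u)$ subject to $g+w\ge0$ is convex in the action and the continuation jointly. In particular, $\bar Y(x)$ is convex. By Proposition 1, the minimum in (16) is attained and equals $W(x,\rho)$. Measurable choices exist as in Proposition 3.

The last component of $\rho_t$ is positive at $t=1$ and remains positive, because the added payoff enters no constraint. Every maximizer in (16) therefore has $\alpha=-a\cdot a$. If there were two maximizers, their midpoint would do at least as well and would leave room to raise $\alpha$. Hence the maximizer is unique.

Let $\Phi_t$ be the set of maximizers of $\rho_t\cdot y$ over $\bar Y(x_t)$. Each $y\in\Phi_t$ comes from a solution of the one-period problem. By Proposition 1, that solution maximizes the Lagrangian at $\lambda_t$. Its action is therefore $(a_t,\alpha_t)$, and by (F3) its continuation satisfies $\varphi(s)\in\Phi_{t+1}(s)$ almost everywhere. At the chosen action we thus have

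$$
y=m+\int C\varphi\,d\nu,\qquad g+\int B\varphi\,d\nu\ge0. \tag{17}
$$

Compare (17) with (2). By induction on $n$, at all dates and almost all histories, every point of $\Phi_t$ is within $2M\beta^n$ of the actual payoff $y_t$. Hence $\Phi_t=\{y_t\}$. Feasibility now follows from (17). Optimality follows because $y_1$ maximizes $\rho_1\cdot y$, and hence the original objective, over a set containing all feasible payoffs. □

Proposition 7 covers Example 2 of MPS, a linear problem in which the ordinary dual policy admits infeasible plans.

## 5 Real Multipliers and Approximate Value Functions

The exact policy uses directional derivatives of $W$, which can be sensitive to numerical error. We now give a counterpart in which the noise added to the multiplier is small but real.

Let $X$, $A$ and $S$ be finite, with every shock having positive probability. Let a public lottery draw $\xi$ uniformly from $[-1,1]^d$ after each shock. Call a function $U$ *regular* if each $U(x,\cdot)$ is the support function of a possibly empty compact convex subset of $[-2M,2M]^d$. Let $A_U(x)$ be the set of actions at which the infimum in (5), with $U$ in place of $W$ and $\mu=0$, is finite. For $0<\tau\le(1-\beta)/d$, define

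$$
T_\tau U(x,\mu)=\max_{a\in A_U(x)}\min_{\lambda\in\mathbb R_+^k}\Big\{\mu\cdot m+\lambda\cdot(g+\tau\mathbf 1)+\mathrm E_\xi\!\int U\big(\zeta,\,C^\top\mu+B^\top\lambda+\tau|\mu|\xi\big)\,d\nu\Big\}. \tag{18}
$$

Normalize $|\mu_1|=1$. A *$\tau$-path* measurably chooses a solution of (18) at each $(x_t,\mu_t)$. It sets $\mu_{t+1}$ equal to $C^\top\mu_t+B^\top\lambda_t+\tau\xi_{t+1}$, scaled to unit norm.

**Proposition 8.** *In this finite setting, let $x_1\in X^*$. Suppose that $U\ge W$ is regular, that $U$ and $T_\tau U$ are finite at the same states, and that they differ there by at most $\tau^3|\mu|$. Then every $\tau$-path almost surely violates no constraint by more than $c\tau$, and its objective is at least $W(x_1,\mu_1)-c\tau$. The constant $c$ depends only on the primitives. Finitely many iterations of $T_\tau$ starting from $2M|\mu|$ produce such a function $U$.*

*Proof.* See Appendix. □

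## 6 Applications

### 6.1 Dynamic moral hazard

An agent chooses effort $e$ from a finite set. Output has density $p(s|e)>0$ with respect to an atomless $\nu$, and its expected present value is $F(e)$. The action $a=(c,e)$ consists of a payment from a compact interval and a recommended effort. With continuous utility $v$ and effort cost $D$, let

$$
m=\big(F(e)-c,\ v(c)-D(e)\big),\qquad C=\beta p(s|e)I .
$$

The constraint for a deviation to $\hat e$ is

$$
D(\hat e)-D(e)+\beta\int\big[p(s|e)-p(s|\hat e)\big]\,y^2_{t+1}(s)\,\nu(ds)\ge0 .
$$

Write $\rho=(\rho_P,\rho_A)$ for the weights on the principal and the agent. Then (8) becomes

$$
\rho'(s)=\beta p(s|e)\Big(\rho_P,\ \ \rho_A+\sum_{\hat e}\lambda^{\hat e}\,\frac{p(s|e)-p(s|\hat e)}{p(s|e)}\Big)+\eta(s).
$$

Apart from scale and $\eta$, this is the likelihood ratio update of MPS. Their analysis of moral hazard assumes a saddle point. Proposition 5 gives an optimal contract without that assumption, without lotteries and without concavity of $v$. Since $O(2)$ consists of two circles, the state is a pair of normalized Pareto weights and one bit, however many efforts there are.

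### 6.2 Ramsey taxation with riskless debt

In the model of Aiyagari, Marcet, Sargent, and Seppälä (2002), the state consists of debt $b$ and spending $\gamma$. The action consists of consumption $c$ and new debt $b'$. Restrict both to compact sets on which utility $v$ and labor disutility $D$ are continuously differentiable, and let spending be bounded. The two payoffs are welfare and current marginal utility, so $C=\operatorname{diag}(\beta,0)$. The implementability constraint is

$$
v'(c)(c-b)-D'(c+\gamma)(c+\gamma)+\beta b'\int y^2_{t+1}\,d\nu\ge0 .
$$

This constraint is not concave. Suppose that spending follows a continuous law of motion driven by an atomless innovation. Proposition 5 then gives a globally optimal policy that is a time-invariant function of debt, spending and an element of $O(2)$.

### 6.3 Recursive preferences

Suppose that $y_t=H(x_t,a_t,\int y_{t+1}\,d\nu)$ for a continuous aggregator $H$ that maps a compact range of utilities into itself. Suppose also that this recursion has a unique solution in that range for each plan. Add a coordinate $z$ in that range to the action, set $m=H(x,a,z)$ and $C=0$, and impose $z=\int y_{t+1}\,d\nu$ by two inequalities. These inequalities violate the Slater condition, which we do not use. With atomless shocks, Proposition 5(i) applies whether or not $H$ is concave. Expected continuation utility is then a choice variable, but it is not a state variable.

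## 7 Comparison with Other Recursive Methods

MPS begin with a saddle point of the sequential Lagrangian and decompose it. We construct multipliers one period at a time. Proposition 3 shows that this construction can always be continued, whichever solutions were chosen earlier. New orders of magnitude may appear at every date, but normalization keeps only $d$ of them.

Cole and Kubler (2012), Marimon and Werner (2021), and Shen, Kübler, and Zhou (2026) first find a multiplier. They then take a further step that selects a promise, or a lottery over promises, consistent with past constraints. Here that selection is made by the minimization in (10), and any minimizer will do. When $d=2$, our extra bit plays the role of Cole and Kubler's choice between the two ends of a flat segment. Propositions 5 and 6 show what replaces that bit in general.

Three limitations remain. First, outside Section 4 the action must be chosen before the multiplier. For instance, maximizing $-a$ over $\{0,1\}$ subject to $a\ge1/2$ has value $-1$, while the reverse order gives $-1/2$, whatever the shocks. Second, the exact method presumes knowledge of $W$, and our guarantee under numerical error covers only finite problems with lotteries. Third, the bound on ties uses finitely many constraints per period, so it does not cover a continuum of privately observed types.

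## Appendix A: Proofs

**Proof of Proposition 1.** We first prove an interpolation property.

*Claim.* Let $\mathcal A,\mathcal D\subset\mathbb F$ be possibly empty sets that use only the exponents $e_1<\dots<e_n$. Suppose that no element of $\mathcal A$ exceeds an element of $\mathcal D$. Let $e_0$ be a rational number below these exponents. Then there is $c\in\mathbb F$ with $\mathcal A\le c\le\mathcal D$ whose exponents all exceed $e_0$ and include at most one new exponent.

We argue by induction on $n$. If $n=0$, take $c=0$. Now let $n\ge1$ and pick a rational $e\in(e_0,e_1)$. If $\mathcal A$ is empty, take $c=-\varepsilon^e$. If $\mathcal D$ is empty, take $c=\varepsilon^e$.

Otherwise, let $\gamma$ be the supremum of the coefficients on $\varepsilon^{e_1}$ in $\mathcal A$. It is finite and does not exceed any such coefficient in $\mathcal D$. In each set, keep the elements whose coefficient equals $\gamma$, and subtract $\gamma\varepsilon^{e_1}$ from them. The induction hypothesis gives $c'$ between the resulting sets, with all exponents above $e_1$. Then $c=\gamma\varepsilon^{e_1}+c'$ proves the claim.

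Now define

$$
\mathcal C=\big\{\big(t\,\ell\cdot(z-z^*),\,w\big):\ t\ge0,\ z\in K,\ w\in\mathbb R^k,\ w\le tG(z)\big\}.
$$

This is a convex cone because $K$ is convex and $G$ is concave. We choose $\lambda_1,\dots,\lambda_k$ in turn so that, at stage $j$,

$$
f+\sum_{i\le j}\lambda_iw_i\le0\quad\text{whenever }(f,w)\in\mathcal C\text{ and }w_{j+1}=\dots=w_k=0. \tag{19}
$$

At $j=0$, this is the optimality of $z^*$. Suppose that it holds at $j-1$. Consider the elements of $\mathcal C$ with $w_{j+1}=\dots=w_k=0$, and write $\Lambda=f+\sum_{i<j}\lambda_iw_i$. Let $\mathcal A$ consist of the values of $\Lambda$ at elements with $w_j=-1$. Let $\mathcal D$ consist of the values of $-\Lambda$ at elements with $w_j=1$.

The sum of one element of each kind has $w_j=0$, so $\mathcal A\le\mathcal D$. Both sets use finitely many exponents. The claim gives $\lambda_j$ between them, with at most one new exponent. Positive scaling then yields (19) at stage $j$.

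At stage $k$, taking $t=0$ and $w$ equal to minus a unit vector shows that $\lambda\ge0$. Taking $t=1$ and $w=G(z)$ gives (1). Finally, for any $\lambda\ge0$ satisfying (1), the left side of (1) is at least $\ell\cdot z^*$ at every solution of the constrained problem. So every solution maximizes it. □

**Proof of Proposition 2.** We use a standard fact (Hildenbrand, 1974, Section D.II.4). The integral of a measurable, integrably bounded correspondence with nonempty compact convex values in $\mathbb R^n$ is compact and convex. Its support function is the integral of the support functions.

Let $Y$ have a closed graph and values in $[-M,M]^d$. Its support function $h_Y(x,\mu)$, set to $-\infty$ where $Y(x)$ is empty, is jointly upper semicontinuous. Write (6) as $\int N\varphi\,d\nu$ for a matrix $N(x,a,s)$. Then $K_Y(x,a)$ is compact, convex and uniformly bounded, and its support function in direction $\theta$ is

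$$
\int h_Y\big(\zeta(x,a,s),N(x,a,s)^\top\theta\big)\,\nu(ds). \tag{20}
$$

This formula also holds, with value $-\infty$, when $K_Y(x,a)$ is empty. By Assumption 1 and Fatou's lemma, (20) is upper semicontinuous in $(x,a)$ for every $\theta$. Hence $K_Y$ has a closed graph. Since $A$ is compact, so does $\mathcal BY$, and its values lie in $[-M,M]^d$.

The minimax theorem, applied on the compact convex set $K_Y(x,a)$, gives

$$
\inf_{\lambda\in\mathbb R^k_+}\ \max_{K_Y(x,a)}\{\mu\cdot u+\lambda\cdot(g+w)\}
=\max\{\mu\cdot u:\ (u,w,r)\in K_Y(x,a),\ g+w\ge0\}.
$$

Together with (20), this shows that $h_{\mathcal BY}=Th_Y$.

Let $Y_0\equiv[-M,M]^d$ and $Y_{n+1}=\mathcal BY_n$. These correspondences decrease. Let $\bar Y$ be their intersection. By compactness, $h_{Y_n}$ decreases to $W:=h_{\bar Y}$. Monotone convergence in (20) gives $K_{\bar Y}=\bigcap_nK_{Y_n}$.

For fixed $x$, the tuples $(a,u,w,r)$ that define $\mathcal BY_n(x)$ form a decreasing sequence of compact sets. The image of their intersection under a continuous map is the intersection of their images. Hence $\mathcal B\bar Y=\bar Y$ and $TW=W$.

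Almost every continuation of a feasible plan is feasible. By induction on $n$, the payoff of every feasible plan from every state $x$ lies in $Y_n(x)$, and hence in $\bar Y(x)$. □

**Proof of Proposition 8.** Let $U$ be regular. An action belongs to $A_U(x)$ exactly when some continuation payoffs drawn from the sets defining $U$ satisfy (3). For such an action, the relaxed constraints have slack $\tau$, so the minimum in (18) is attained. By the minimax theorem, it equals the maximum of

$$
\mu\cdot\Big(m+\mathrm E_\xi\!\int C\varphi\,d\nu\Big)+\tau|\mu|\kappa,\qquad \kappa=\mathrm E_\xi\!\int\xi\cdot\varphi\,d\nu, \tag{21}
$$

over selections $\varphi(s,\xi)$ from these sets that satisfy $g+\tau\mathbf 1+\mathrm E_\xi\int B\varphi\,d\nu\ge0$. Averaging $\varphi$ over $\xi$ sets $\kappa$ to zero and changes nothing else. We may therefore restrict attention to $0\le\kappa\le dM$.

*Iteration.* Since $(1-\beta)M+2\beta M+\tau dM\le2M$, expression (21) shows that $T_\tau U$ is regular. It also shows that $T_\tau$ is monotone and that $T_\tau U\ge TU$. The iterates from $2M|\mu|$ therefore decrease and remain above $W$. Their domains eventually stop shrinking because $X$ is finite. On the limiting domain they are uniformly Lipschitz in $\mu$, so they converge uniformly on the unit sphere. This proves the last assertion.

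*One period.* Let $|\mu|=1$ and let $(a,\lambda)$ solve (18). Evaluating the Lagrangian at a continuation that satisfies the unrelaxed constraints gives $-2M+\tau|\lambda|\le2M$. Hence $\omega(s)=C^\top\mu+B^\top\lambda$ has norm $O(1/\tau)$. Here and below, implied constants depend only on the primitives.

A maximizer $\varphi$ of (21) also maximizes the Lagrangian at $\lambda$. A finite convex function is differentiable almost everywhere, so

$$
\varphi(s,\xi)=\nabla U\big(\zeta,\omega(s)+\tau\xi\big)\quad\text{almost surely}.
$$

Put $\tilde y=m+\mathrm E_\xi\int C\varphi\,d\nu$. By (21), $T_\tau U(x,\mu')\ge\mu'\cdot\tilde y+\tau|\mu'|\kappa$ for all $\mu'$, with equality at $\mu$. Thus $\mu\cdot\tilde y\ge W(x,\mu)-\tau dM$. If $T_\tau U(x,\cdot)$ is differentiable at $\mu$, it also follows that

$$
\|\tilde y-\nabla T_\tau U(x,\mu)\|\le\tau dM. \tag{22}
$$

*Consecutive periods.* Integrate each partial derivative along its own coordinate of $\xi$. The bound on $T_\tau U-U$ then gives

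$$
\big\|\mathrm E_\xi\nabla(T_\tau U-U)\big(\zeta,\omega(s)+\tau\xi\big)\big\|\le\tau^2\big(|\omega(s)|+d\tau\big)=O(\tau).
$$

Gradients are unchanged by rescaling the multiplier, and the next multiplier is almost surely a point of differentiability. Applying (22) at date $t+1$ yields

$$
\|\mathrm E_\xi\,\tilde y_{t+1}(s,\xi)-\mathrm E_\xi\,\varphi_t(s,\xi)\|=O(\tau).
$$

So $\tilde y_t$ satisfies (2) and (3), averaged over the lottery, up to errors of order $\tau$. As in Step 3 of Proposition 5, the actual payoffs are within $O(\tau)$ of $\tilde y_t$. Both bounds follow. □

## References

Abreu, D., D. Pearce, and E. Stacchetti (1990). Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica 58*, 1041–1063.

Aiyagari, R., A. Marcet, T. Sargent, and J. Seppälä (2002). Optimal taxation without state-contingent debt. *Journal of Political Economy 110*, 1220–1254.

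Bloise, G. and P. Siconolfi (2022). A Negishi approach to recursive contracts. *Econometrica 90*, 2821–2855.

Borwein, J. and H. Wolkowicz (1981). Regularizing the abstract convex program. *Journal of Mathematical Analysis and Applications 83*, 495–530.

Che, Y.-K., J. Kim, F. Kojima, and C. T. Ryan (2024). "Near" weighted utilitarian characterizations of Pareto optima. *Econometrica 92*, 141–165.

Cole, H. and F. Kubler (2012). Recursive contracts, lotteries and weakly concave Pareto sets. *Review of Economic Dynamics 15*, 479–500.

Dantzig, G., A. Orden, and P. Wolfe (1955). The generalized simplex method for minimizing a linear form under linear inequality restraints. *Pacific Journal of Mathematics 5*, 183–195.

Hildenbrand, W. (1974). *Core and Equilibria of a Large Economy*. Princeton University Press.

Kechris, A. (1995). *Classical Descriptive Set Theory*. Springer.

Marcet, A. and R. Marimon (2019). Recursive contracts. *Econometrica 87*, 1589–1631.

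Marimon, R. and J. Werner (2021). The envelope theorem, Euler and Bellman equations, without differentiability. *Journal of Economic Theory 196*, 105309.

Martínez-Legaz, J.-E. (1988). Lexicographical order and duality in multiobjective programming. *European Journal of Operational Research 33*, 342–348.

Messner, M. and N. Pavoni (2004). On the recursive saddle point method. IGIER Working Paper 255.

Messner, M., N. Pavoni, and C. Sleet (2011). On the dual approach to recursive optimization. Working paper.

Nesterov, Y. (2005). Lexicographic differentiation of nonsmooth functions. *Mathematical Programming 104*, 669–700.

Olech, C. (1966). Extremal solutions of a control system. *Journal of Differential Equations 2*, 74–101.

Pavoni, N., C. Sleet, and M. Messner (2018). The dual approach to recursive optimization: Theory and examples. *Econometrica 86*, 133–172.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

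Shen, C., F. Kübler, and Z. Zhou (2026). Recursive contracts in non-convex environments. arXiv:2511.20303, version of October 2026.

Sturm, J. (2000). Error bounds for linear matrix inequalities. *SIAM Journal on Optimization 10*, 1228–1248.
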